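# A Direct Proof of the Triangle Inequality for $p$-Resistance

Claude

*Autonomous unpublished manuscript*

## Abstract

The $p$-resistance measures how weakly two vertices of a weighted graph are connected. It is the reciprocal of the minimum cut at $p=1$ and the effective resistance at $p=2$. For every $p>1$ its $\frac{1}{p-1}$th power obeys the triangle inequality. This note derives that inequality from the definition in a few lines: we cut an arbitrary labelling at its value on the middle vertex and apply Hölder's inequality to a sum of two terms. The proof solves no optimization problem and introduces no auxiliary network or second notion of resistance.

## 1 Introduction

Many methods for labelling or clustering the vertices of a graph rely on a distance that shrinks when two vertices are joined by many paths. The $p$-resistance $r_{\mathcal G,p}$ of Herbster and Lever [6] is a family of such quantities. Two of its members are classical. The effective resistance ($p=2$) is a metric, see for example [9], and the reciprocal of the minimum cut ($p=1$) is an ultrametric [2]. The main theorem of Herbster [5] connects these facts through the inequality

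$$r_{\mathcal G,p}(a,c)\le\Big(r_{\mathcal G,p}(a,b)^{\frac1{p-1}}+r_{\mathcal G,p}(b,c)^{\frac1{p-1}}\Big)^{p-1},\qquad p\in(1,\infty).$$

Several proofs are known. Herbster glues two copies of the graph at the middle vertex and computes a resistance in the glued graph by an explicit minimization. He then transfers an optimal labelling to that graph with the help of a maximum principle. Kalman and Krauthgamer [8] follow his technique. In the language of nonlinear circuits the inequality goes back to Gvishiani and Gurvich [4], whose argument, as presented in [3], solves Kirchhoff's equations for three pairs of terminals and compares the currents. Albin, Clemens, Fernando and Poggi-Corradini [1] use blocking duality for $p$-modulus. Kajino and Shimizu [7, Corollary 2.17] use an estimate for $p$-harmonic functions, which rests on differentiability of the energy and a comparison principle.

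The simplest earlier proof that we know is that of Puchert and Schmidt [10, Section 4]. For a convex energy $\mathcal E$ they introduce a second quantity, the $t$-resistance

$$\mathcal R_t(i,j)=\sup_{\boldsymbol u}\,\{t(u_i-u_j)-\mathcal E(\boldsymbol u)\}.$$

They prove a triangle inequality for $\mathcal R_t$ from a contraction property of $\mathcal E$. A separate theorem then shows that, when $\mathcal E$ is $p$-homogeneous, $\mathcal R_t$ is a constant multiple of the $\frac1{p-1}$th power of the $p$-resistance.

Our proof is closest to [5] and [10], and borrows from both. The two truncations below and their energy bound (7) are Herbster's [5, (14)–(20)], who applies them to an optimal labelling. The use of a contraction property on arbitrary functions, in place of optimal ones, is found in [10]. The contribution here is the single chain (8), which passes from the energy bound straight to the theorem. It replaces the glued graph, the series computation and the maximum principle of [5]. It also replaces the $t$-resistance of [10] together with the theorem that evaluates it.

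Section 2 gives the definitions and Section 3 the proof. Section 4, on which the proof does not depend, records two other settings where the same lines apply.

## 2 $p$-Resistive networks

Let $\mathcal G=(V,E)$ be a connected undirected graph on vertices $v_1,\dots,v_n$, with a weight $A_{ij}>0$ on each edge $(i,j)\in E$. Fix $p\in(1,\infty)$ and put $p':=\frac p{p-1}$. The *Laplacian $p$-seminorm* of a labelling $\boldsymbol u\in\mathbb R^n$ is

$$\|\boldsymbol u\|:=\Big(\sum_{(i,j)\in E}A_{ij}|u_i-u_j|^p\Big)^{1/p}. \tag{1}$$

**Definition 1.** *Let $\rho(i,j)$ be the least nonnegative constant such that*

$$u_i-u_j\le\rho(i,j)\,\|\boldsymbol u\|\qquad\text{for all }\boldsymbol u\in\mathbb R^n. \tag{2}$$

*The $p$-resistance between $v_i$ and $v_j$ is $r_{\mathcal G,p}(i,j):=\rho(i,j)^p$.*

This is the definition used in [5]. Indeed, since $\boldsymbol u$ may be replaced by $-\boldsymbol u$, the constant $\rho(i,j)$ is the dual seminorm of the functional $\boldsymbol u\mapsto u_i-u_j$, written there as $\|E_i-E_j\|^*_{\mathcal G,p}$. It is finite, as one sees by summing $|u_k-u_l|\le A_{kl}^{-1/p}\|\boldsymbol u\|$ along a path from $v_i$ to $v_j$.

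We use two standard inequalities for nonnegative real numbers, the second being Hölder's:

$$x^s+y^s\le(x+y)^s\qquad(s\ge1), \tag{3}$$

$$\alpha x+\beta y\le(\alpha^{p'}+\beta^{p'})^{1/p'}(x^p+y^p)^{1/p}. \tag{4}$$

## 3 Triangle Inequality

The ordinary triangle inequality for $\rho$ comes from bounding each of $u_a-u_b$ and $u_b-u_c$ by the whole of $\|\boldsymbol u\|$. The strong one holds because the first difference needs only the part of $\boldsymbol u$ above the level $u_b$, and the second only the part below it. The following statement is [5, Theorem 2] in full.

**Theorem 1** (Triangle Inequality). *For every $p\in(1,\infty)$ and all vertices $v_a,v_b,v_c$ of $\mathcal G$,*

$$r_{\mathcal G,p}(a,c)\le\Big(r_{\mathcal G,p}(a,b)^{\frac1{p-1}}+r_{\mathcal G,p}(b,c)^{\frac1{p-1}}\Big)^{p-1}, \tag{5}$$

*and for every $0<q\le\frac p{p-1}$,*

$$\rho(a,c)^q\le\rho(a,b)^q+\rho(b,c)^q. \tag{6}$$

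*Proof.* Given any $\boldsymbol u\in\mathbb R^n$, put $f_i:=\max(u_i,u_b)$ and $g_i:=\min(u_i,u_b)$, so that $f_i+g_i=u_i+u_b$. Whenever $u_i\ge u_j$, the differences $f_i-f_j$ and $g_i-g_j$ are nonnegative and sum to $u_i-u_j$. Applying (3) on each edge therefore gives

$$\|\boldsymbol f\|^p+\|\boldsymbol g\|^p\le\|\boldsymbol u\|^p. \tag{7}$$

Since $u_a\le f_a$, $u_c\ge g_c$ and $f_b=g_b$,

$$\begin{aligned}
u_a-u_c&\le(f_a-f_b)+(g_b-g_c)\\
&\le\rho(a,b)\,\|\boldsymbol f\|+\rho(b,c)\,\|\boldsymbol g\|&&\text{by (2)}\\
&\le\big(\rho(a,b)^{p'}+\rho(b,c)^{p'}\big)^{1/p'}\,\|\boldsymbol u\|&&\text{by (4) and (7).}
\end{aligned}\tag{8}$$

As $\boldsymbol u$ was arbitrary, $\rho(a,c)\le\big(\rho(a,b)^{p'}+\rho(b,c)^{p'}\big)^{1/p'}$, and the $p$th power of this inequality is (5). Its right-hand side is at most $\big(\rho(a,b)^q+\rho(b,c)^q\big)^{1/q}$ by (3) with $s=p'/q$, which gives (6). $\square$

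The use of (4) assumes no more than the theorem asserts for a path with two edges. To see this, give the path $a\sim b\sim c$ the weights $\alpha^{-p}$ and $\beta^{-p}$, where $\alpha,\beta>0$. Then $\rho(a,b)=\alpha$ and $\rho(b,c)=\beta$, and testing (5) on the labelling $(\alpha x,0,-\beta y)$ gives exactly (4). Thus every proof of the theorem must use or reprove that inequality.

The argument also covers $p=1$. There the constant in the last line of (8) becomes $\max(\rho(a,b),\rho(b,c))$, and we obtain the ultrametric inequality of [2] in its variational form.

## 4 Other resistive networks

The chain (8) uses the graph only through (7). It does not need the vertex set to be finite, or the energy to be convex, homogeneous or symmetric. We have therefore also proved the following.

**Theorem 2.** *Let $p\in(1,\infty)$, let $\mathcal F$ be a family of real functions on a set $X$, and let $\mathcal E:\mathcal F\to[0,\infty)$. Suppose that for all $\boldsymbol u\in\mathcal F$ and $b\in X$ the functions $\boldsymbol f=\max(\boldsymbol u,u_b)$ and $\boldsymbol g=\min(\boldsymbol u,u_b)$ lie in $\mathcal F$ and satisfy*

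$$\mathcal E(\boldsymbol f)+\mathcal E(\boldsymbol g)\le\mathcal E(\boldsymbol u). \tag{9}$$

*Let $\rho(i,j)$ be the least $C\ge0$ such that $u_i-u_j\le C\,\mathcal E(\boldsymbol u)^{1/p}$ for all $\boldsymbol u\in\mathcal F$, or $\infty$ if there is none. Then $\rho(a,c)^{p'}\le\rho(a,b)^{p'}+\rho(b,c)^{p'}$ for all $a,b,c\in X$.*

*Proof.* We may assume that the right-hand side is finite. Then (8) holds with $\mathcal E^{1/p}$ in place of $\|\cdot\|$. $\square$

This gives short proofs of two known extensions of Theorem 1.

1. *(Directed networks)* Let $\mathcal E(\boldsymbol u)=\sum_{i\to j}A_{ij}\max(u_i-u_j,0)^p$. An arc with $u_i\ge u_j$ is treated as in (7), and any other arc contributes zero to all three terms of (9). This gives the variational form of Gurvich's inequality for directed graphs [3].

2. *($p$-Resistance forms)* A $p$-resistance form $(\mathcal E,\mathcal F)$ in the sense of [7, Definition 2.1] is invariant under adding constants. Its axioms also require that $T_1(\boldsymbol u),T_2(\boldsymbol u)\in\mathcal F$ and $\mathcal E(T_1(\boldsymbol u))+\mathcal E(T_2(\boldsymbol u))\le\mathcal E(\boldsymbol u)$ whenever $\boldsymbol u\in\mathcal F$ and $T:\mathbb R\to(\mathbb R^2,\ell^p)$ is $1$-Lipschitz with $T(0)=0$. Applying $T(x)=(\max(x,0),\min(x,0))$ to $\boldsymbol u-u_b$ gives (9), and hence the triangle inequality of [7, Corollary 2.17].
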